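# Necessary and Sufficient Conditions for Distributed Learning of Average Belief from Sequential Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n>1$ agents observes an i.i.d. data stream and must learn the average of the local means. Zhang, Liu, Liu, Liu and Başar showed that a linear recursion achieves this almost surely, with disagreement $O(1/t)$, if the data are bounded and the graphs are connected over windows of a fixed length. We study the same recursion with arbitrary column stochastic weights that do not depend on the data. Its unnormalized error vanishes almost surely for all integrable data if and only if the weights are weakly ergodic. We also find necessary and sufficient conditions for the almost sure rate $o(t^{1/p-1})$ under a $p$th moment, $1<p<2$, and for $O(1/t)$ disagreement. For doubly stochastic weights, we determine exactly when the agents match the asymptotic mean square error of the centralized sample mean. On directed graphs the usual ratio estimate can diverge despite weak ergodicity. A read-out rule restores convergence provided that the recurring edges form a strongly connected graph. Under the original connectivity assumption, with weights bounded below, this rule makes all outputs exactly equal after a finite time, and for square integrable data it retains the centralized asymptotic mean square error.

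## 1 Introduction

Distributed averaging is a basic component of estimation and control in networks. In its classical form, every agent starts with one number, and the agents compute the mean through local exchanges. Linear iterations solve this problem on undirected graphs [2], and push-sum solves it on directed graphs [3].

In a sensor network, the local number is often itself a mean that has to be learned from measurements. Zhang, Liu, Liu, Liu and Başar [1] handle this by adding the increments of the local sample means to the averaging iteration. Their Theorems 1 and 2 give almost sure (a.s.) convergence and disagreement of order $1/t$. They assume bounded observations and graphs that are jointly connected over windows of a fixed length.

Related work on streaming data also relies on uniform or stationary connectivity. Rahimian and Jadbabaie [4] use a fixed graph. Running consensus [5] and the estimators of Kar, Moura and Poor [6] attain centralized accuracy on i.i.d. random graphs. The perturbed push-sum lemma of Nedić and Olshevsky [7] allows any vanishing perturbation, so it already gives consistency for integrable data, but it needs windows of a fixed length. The recent fluctuation theory of Popescu and Vaidya [8] assumes a condition that forces uniform exponential contraction.

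Much less connectivity suffices for averaging constants. Bidirectional links may recur arbitrarily rarely [9], and push-sum tolerates logarithmically growing windows [10]. Robustness results for such bidirectional networks cover integrable disturbances [11]. They do not apply here, because the increments of a sample mean are typically of order $1/t$ and hence not absolutely summable.

This paper makes three contributions. Throughout, the graphs and weights do not depend on the observations.

First, we characterize the weight sequences for which the recursion of [1] obeys the strong laws of Kolmogorov and of Marcinkiewicz and Zygmund. Neither symmetry nor a lower bound on any weight is assumed, and the moment condition is also necessary.

Second, we determine the worst-case mean square disagreement at every time, up to a factor depending only on $n$. For undirected graphs with symmetric weights bounded below, these results take a simple form. Let $t_k$ be the successive times at which the graphs become jointly connected. Then:

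- consistency holds exactly when every $t_k$ is finite;
- centralized asymptotic accuracy holds exactly when $t_{k+1}/t_k\to1$;
- $O(1/t)$ disagreement holds exactly when $t_{k+1}-t_k$ is bounded.

Third, we add a read-out rule that costs two numbers per message. With it, integrable data can be learned on every directed graph sequence on which push-sum averages constants from every starting time. Under the connectivity assumption of [1], with weights bounded below, the disagreement of the outputs is zero after a deterministic finite time.

Section 2 describes the model. Section 3 presents the algorithms and theorems, and Section 4 translates them into conditions on graphs. The proofs are in Section 5, and Section 6 concludes.

## 2 Problem Formulation

The agents are $1,\dots,n$, and time is $t=1,2,\dots$. The neighbor graph at time $t$ has edge set $\mathcal E(t)$, where $(j,i)\in\mathcal E(t)$ means that $j$ can send to $i\neq j$. The *recurrent graph* consists of the edges that occur infinitely often.

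An interval $[s,t)$ is *complete* if information can travel from every agent to every other during it. That is, for all $j,i$ there are $j=j_s,\dots,j_t=i$ such that, for each $s\le u<t$, either $j_{u+1}=j_u$ or $(j_u,j_{u+1})\in\mathcal E(u)$. The recurrent graph is strongly connected if and only if every $s$ starts a complete interval.

Agent $i$ observes $x_i(t)$ at time $t$. The vectors $x(t)$ are i.i.d. copies of $X\in\mathbb R^n$, whose components may be dependent. When $X$ is integrable, put $\mu=EX$. The target is the *average belief* $\bar x=\mathbf 1^\top\mu/n$. Define

$$
z(t)=\frac1t\sum_{k=1}^t x(k),\qquad \Delta z(t)=z(t)-z(t-1),\qquad \bar z(t)=\frac{\mathbf 1^\top z(t)}n,
$$

with $z(0)=0$. The centralized estimate $\bar z(t)$ has mean square error $\sigma^2/t$, where $\sigma^2=\operatorname{Var}(\mathbf 1^\top X/n)$.

The weight matrices $A(t)=[a_{ij}(t)]$ are column stochastic, with $a_{ij}(t)=0$ if $i\ne j$ and $(j,i)\notin\mathcal E(t)$. Graphs and weights are deterministic. By conditioning, the almost sure convergence results also apply to random sequences that are independent of the data and satisfy the hypotheses almost surely.

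We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ norm, and use the same symbols for the induced matrix norms. The Frobenius norm is $\|\cdot\|_F$, and $e_j$ is the $j$th coordinate vector. A *random sign* is uniform on $\{-1,1\}$.

## 3 Distributed Learning Algorithms

### 3.1 Algorithms

Both algorithms of [1] are instances of

$$
y(t+1)=A(t)y(t)+\Delta z(t+1),\qquad v(t+1)=A(t)v(t), \tag{1}
$$

with $y(1)=x(1)$ and $v(1)=\mathbf 1$.

On undirected graphs, [1] takes $A(t)$ symmetric. Then $v(t)=\mathbf 1$, as for any doubly stochastic weights, and the estimate of agent $i$ is $y_i(t)$.

On directed graphs, [1] uses the *push-sum weights* $a_{ij}(t)=1/(1+o_j(t))$ for $i=j$ or $(j,i)\in\mathcal E(t)$, where $o_j(t)$ is the out-degree of $j$. The estimate is the ratio

$$
h_i(t+1)=[A(t)y(t)]_i/v_i(t+1). \tag{2}
$$

We measure disagreement by

$$
d(t)=y(t)-\bar z(t)v(t).
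$$

For doubly stochastic weights, this is the deviation of $y(t)$ from its own average.

Division by a small $v_i$ amplifies noise. The following rule therefore lets only agents with $v_i\ge1$ form estimates. Such an agent always exists, because $\mathbf 1^\top v(t)=n$.

**Read-out rule.** Fix a common schedule of integers $1=T_1<T_2<\cdots$. Agent $i$ stores an output $g_i(t)$ and a record $\rho_i(t)$, which is a pair (stamp, value). Records are ordered lexicographically. Initially $g_i(1)=y_i(1)$ and $\rho_i(1)=(1,y_i(1))$.

At time $t$, agent $i$ performs (1) and computes the largest record $\tilde\rho_i$ among its own and those of its in-neighbors.

- If $t+1$ is not in the schedule, it sets $g_i(t+1)=g_i(t)$ and $\rho_i(t+1)=\tilde\rho_i$.
- If $t+1$ is in the schedule, it sets $g_i(t+1)$ to the value of $\tilde\rho_i$. It then sets $\rho_i(t+1)=\big(t+1,\;y_i(t+1)/v_i(t+1)\big)$ if $v_i(t+1)\ge1$, and $\rho_i(t+1)=\tilde\rho_i$ otherwise.

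The rule uses no identifiers and no knowledge of $n$ or of the connectivity. Its ingredients are familiar: max-consensus is run alongside averaging in [12], and estimates are relayed according to their freshness in [13].

### 3.2 Convergence Results

For $t\ge s$, let $\Phi(t,s)=A(t-1)\cdots A(s)$, with $\Phi(s,s)=I$. Its Dobrushin coefficient is

$$
\tau(t,s)=\tfrac12\max_{j,k}\|\Phi(t,s)(e_j-e_k)\|_1\in[0,1].
$$

The weights are *weakly ergodic* if $\tau(t,s)\to0$ as $t\to\infty$ for every $s$. For doubly stochastic weights, this means that the noiseless iteration computes averages from every starting time.

**Theorem 1.** *Let $1\le p<2$ and $\alpha=1-1/p$. For the recursion (1), the following are equivalent.*

*(i) For every law of $X$ with $E\|X\|^p<\infty$,*
$$
t^\alpha\big(y(t)-\bar x\,v(t)\big)\to0\quad\text{a.s.}
$$

*(ii) For every $s$, $t^\alpha\tau(t,s)\to0$ as $t\to\infty$, and*
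$$
\sup_{t\ge s\ge1}\,(t/s)^\alpha\,\tau(t,s)<\infty .
$$

*Moreover, for any weights and any law, if $t^\alpha(y(t)-c\,v(t))\to0$ a.s. for some constant $c$, then $E\|X\|^p<\infty$.*

For $p=1$, condition (ii) is weak ergodicity. So with doubly stochastic weights, the agents learn $\bar x$ from all integrable streams exactly when they can average constants from every starting time.

**Remark 1.** Convergence of $z(t)$ alone does not imply (i), so a deterministic input-output argument like that of [1] cannot prove Theorem 1. Let two agents swap their values at each step, except that they average them at the times $2^m$. These weights are weakly ergodic. The deterministic input $x(t)=(-1)^te_1$ has $z(t)\to0$ and $\Delta z_1(t)=(-1)^t/t+O(t^{-2})$. Consequently $y_1(2^m)-y_2(2^m)\to\ln2$.

The next theorem involves two stronger conditions:

$$
\tau(t,\lceil\theta t\rceil)\to0\quad\text{for every }\theta\in(0,1), \tag{E}
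$$

$$
\sup_s\tau(s+r,s)<1\quad\text{for some }r\ge1. \tag{U}
$$

We show in Section 5.1 that (U) implies (E), and that (E) implies condition (ii) for every $p\in[1,2)$.

**Theorem 2.** *Let $R(t)=\sum_{s=1}^t\tau(t,s)^2/s^2$. For all weights and all $t$,*

$$
\frac{R(t)}{5n^2}\;\le\;\sup_{E\|X\|_1^2\le1}E\|d(t)\|^2\;\le\;16R(t). \tag{3}
$$

*Furthermore:*

1. *$E\|d(t)\|^2=o(1/t)$ for every square integrable law if and only if (E) holds. For doubly stochastic weights, this is also equivalent to $tE(y_i(t)-\bar x)^2\to\sigma^2$ for every agent and every square integrable law.*
2. *$t\,d(t)$ is bounded in probability for every bounded law if and only if (U) holds. In that case $E\|d(t)\|=O(1/t)$ for every integrable law.*

**Remark 2.** The rate $1/t$ concerns disagreement. It cannot hold for the distance to $\bar x$, although Corollary 1 of [1] is stated in that form. Indeed, the average of the $y_i(t)$ equals $\bar z(t)$, which fluctuates on the scale $t^{-1/2}$ when $0<\sigma<\infty$.

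**Theorem 3.** *Let the agents run (1) with the read-out rule.*

1. *If the weights are weakly ergodic, the recurrent graph is strongly connected and $E\|X\|<\infty$, then $g_i(t)\to\bar x$ a.s. for all $i$, for every schedule.*
2. *If $[T_k,T_{k+1})$ is complete, then $g_1(t)=\dots=g_n(t)$ for $T_{k+1}\le t<T_{k+2}$ on every sample path.*
3. *Suppose that (E) holds, that $T_{k+1}/T_k\to1$, and that $[T_k,T_{k+1})$ is complete for all large $k$. If $E\|X\|^p<\infty$ with $1\le p<2$, then $g_i(t)-\bar x=o(t^{1/p-1})$ a.s. If $E\|X\|^2<\infty$, then $tE(g_i(t)-\bar x)^2\to\sigma^2$.*

No algorithm can dispense with strong connectivity of the recurrent graph. Without it, some agent $i$ is influenced by only finitely many samples of some agent $j$. Let the other agents observe zeros, and give $X_j$ two different nondegenerate Bernoulli laws. The two resulting laws of everything that $i$ sees are mutually absolutely continuous, so $i$ cannot be a.s. consistent under both.

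## 4 Connectivity Effects

To express the results in terms of graphs, this section imposes a lower bound on the weights.

**Assumption 1.** There is $\eta>0$ such that $a_{ii}(t)\ge\eta$ for all $i,t$, and $a_{ij}(t)\ge\eta$ whenever $(j,i)\in\mathcal E(t)$.

The Metropolis and push-sum weights used in [1] satisfy this with $\eta=1/n$.

### 4.1 Undirected Graphs

Put $t_1=1$. Let $t_{k+1}$ be the least $t$ for which the union of the graphs over $[t_k,t)$ is connected, and let it be $\infty$ if there is no such $t$.

**Corollary 1.** *Let the graphs be undirected and the weights symmetric, and let Assumption 1 hold. For the recursion (1):*

1. *$y(t)\to\bar x\mathbf 1$ a.s. for every integrable law if and only if all $t_k$ are finite.*
2. *$tE(y_i(t)-\bar x)^2\to\sigma^2$ for all $i$ and every square integrable law if and only if all $t_k$ are finite and $t_{k+1}/t_k\to1$.*
3. *$t\max_{i,j}|y_i(t)-y_j(t)|$ is bounded in probability for every bounded law if and only if all $t_k$ are finite and $\sup_k(t_{k+1}-t_k)<\infty$.*

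For example, centralized asymptotic accuracy survives with $t_k\sim e^{\sqrt k}$. In that case the network becomes jointly connected only about $(\ln t)^2$ times by time $t$.

### 4.2 Directed Graphs

**Corollary 2.** *Let Assumption 1 hold, and let the agents run (1) with the read-out rule. Then $g_i(t)\to\bar x$ a.s., for every integrable law and every schedule, in each of the following cases.*

1. *Constants are averaged from every starting time: $[\Phi(t,s)u]_i/[\Phi(t,s)\mathbf 1]_i\to\mathbf 1^\top u/n$ for all $s$, $i$ and $u\in\mathbb R^n$.*
2. *There are disjoint complete intervals, arbitrarily far apart, whose lengths $\ell_k$ satisfy $\sum_k\eta^{\ell_k}=\infty$.*

For push-sum weights, case 2 includes the condition that [10, Proposition 2] imposes for constant data. There, consecutive complete intervals have lengths at most $\ln(k+T)/(2\ln n)$ for some constant $T$ and all large $k$.

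**Remark 3.** The ratio (2) can fail in this setting. Take $n=2$ with push-sum weights. Let the edge $(1,2)$ always be present, and let $(2,1)$ be present only at the times $2^m$. Case 2 applies with $\ell_k=1$. For $2^m<t<2^{m+1}$, however,

$$
v_1(t)=2^{-(t-2^m-1)},\qquad h_1(t+1)-h_1(t)=\Delta z_1(t)/v_1(t).
$$

If $X_1$ is a random sign, then $t|\Delta z_1(t)|\to1$ a.s. Hence $h_1$ is a.s. unbounded.

The last corollary uses the connectivity assumption of [1], and covers undirected graphs as well.

**Corollary 3.** *Let Assumption 1 hold. Suppose that, for some $r$, the union of the graphs at times $kr+1,\dots,(k+1)r$ is strongly connected for every $k\ge0$. With the schedule $T_k=k^2$,*

$$
g_1(t)=\dots=g_n(t)\qquad\text{for all }t\ge(nr)^2,
$$

*and both conclusions of Theorem 3(3) hold under their respective moment conditions.*

## 5 Analysis

### 5.1 Preliminaries

The Dobrushin coefficient is submultiplicative [14]:

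$$
\tau(t,s)\le\tau(t,r)\tau(r,s),\qquad s\le r\le t.
$$

In particular, it is nonincreasing in $t$ and nondecreasing in $s$. Under (U), it follows that $\tau(t,s)\le c\lambda^{t-s}$ for some $c>0$ and $\lambda\in(0,1)$, which gives (E).

Under (E), choose $s_0$ such that $\tau(2s,s)\le1/2$ for $s\ge s_0$. For such $s$ we get $\tau(t,s)\le2^{-\lfloor\log_2(t/s)\rfloor}\le2s/t$. Monotonicity in $s$ and the bound $\tau\le1$ then give

$$
\tau(t,s)\le2s_0\,s/t\qquad\text{for all }t\ge s\ge1. \tag{4}
$$

This implies condition (ii) of Theorem 1 for every $p\in[1,2)$.

Define

$$
D(t,s)=\Phi(t,s)-\frac{v(t)\mathbf 1^\top}{n},\qquad
F(t,k)=\sum_{s=k+1}^t\frac{D(t,s)}{s(s-1)},\qquad
C(t,k)=\frac{D(t,k)}k-F(t,k).
$$

**Lemma 1.** *For $s\le r\le t$ and $k\le t$,*

$$
\tau(t,s)\le\|D(t,s)\|_1\le2\tau(t,s),\qquad D(t,r)D(r,s)=D(t,s), \tag{5}
$$

$$
d(t)=\sum_{s=1}^tD(t,s)\Delta z(s)=\sum_{k=1}^tC(t,k)x(k), \tag{6}
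$$

$$
D(t,k)=D(t,1)+kC(t,k)-\sum_{s=1}^kC(t,s). \tag{7}
$$

*Proof.* The vector $v(t)/n=\Phi(t,s)v(s)/n$ is a convex combination of the columns of $\Phi(t,s)$. This gives the upper bound in (5). The lower bound follows from $D(t,s)(e_j-e_k)=\Phi(t,s)(e_j-e_k)$. For the product formula, expand and use $\mathbf 1^\top\Phi(r,s)=\mathbf 1^\top$, $\Phi(t,r)v(r)=v(t)$ and $\mathbf 1^\top v(r)=n$.

Solving (1) gives $y(t)=\sum_{s\le t}\Phi(t,s)\Delta z(s)$, and hence the first equality in (6). For the second, substitute

$$
\Delta z(s)=\frac{x(s)}s-\sum_{k<s}\frac{x(k)}{s(s-1)}.
$$

Finally, $k\big(C(t,k+1)-C(t,k)\big)=D(t,k+1)-D(t,k)$ for $k<t$, so (7) follows by induction on $k$. ∎

Column stochastic matrices need not be Euclidean contractions, so maximal inequalities for contractive stochastic convolutions, such as those in [15], do not apply directly. For independent noise, boundedness of the matrices is enough. The proof below combines two classical techniques, symmetrization [16] and dyadic bisection of partial sums [17].

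We use the following bound for independent random signs $\varepsilon_k$ and vectors $u_k$:

$$
E\Big\|\sum_k\varepsilon_ku_k\Big\|^4=\Big(\sum_k\|u_k\|^2\Big)^2+4\sum_{j<k}\langle u_j,u_k\rangle^2\le3\Big(\sum_k\|u_k\|^2\Big)^2. \tag{8}
$$

**Lemma 2.** *Let deterministic square matrices satisfy $M(t,r)M(r,s)=M(t,s)$ and $\|M(t,s)\|\le K$ for $s\le r\le t$, where $K\ge1$. If the random vectors $\xi_k$ are independent and centered, then*

$$
E\sup_t\Big\|\sum_{k\le t}M(t,k)\xi_k\Big\|^2\le242K^4\sum_kE\|\xi_k\|^2 .
$$

*Proof.* By monotone convergence, it suffices to treat a finite horizon. First let $\xi_k=\varepsilon_ku_k$ with deterministic $u_k$. By continuity and scaling, assume that all $u_k\ne0$ and $\sum_k\|u_k\|^2=1$. Put $\theta_k=\sum_{j<k}\|u_j\|^2\in[0,1)$.

For a half-open dyadic interval $I\subset[0,1)$, let $B_I=\{k:\theta_k\in I\}$. Call $I$ *light* if $B_I\neq\emptyset$ and $\sum_{k\in B_I}\|u_k\|^2\le2|I|$. For light $I$, set

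$$
r_I=\max B_I,\qquad G_I=\sum_{k\in B_I}\varepsilon_kM(r_I,k)u_k.
$$

By (8), $E\|G_I\|^4\le12K^4|I|^2$. Let $H_l$ be the maximum of $\|G_I\|$ over the light intervals of length $2^{-l}$, or zero if there are none. There are at most $2^l$ such intervals, so $EH_l^4\le12K^42^{-l}$.

The binary expansion of $\theta_t$ splits $[0,\theta_t)$ into dyadic intervals, at most one of each length $2^{-l}$, $l\ge1$. The corresponding sets $B_I$ partition $\{1,\dots,t-1\}$. Each of these intervals satisfies

$$
\sum_{k\in B_I}\|u_k\|^2\le\theta_t-\inf I\le2|I|,
$$

so it is light unless $B_I$ is empty. The indices in $B_I$ contribute $M(t,r_I)G_I$ to the sum at time $t$, and the index $t$ contributes a vector of norm at most $K$. Hence

$$
\sup_t\Big\|\sum_{k\le t}\varepsilon_kM(t,k)u_k\Big\|\le K+K\sum_{l\ge1}H_l .
$$

The $L^4$ norm of the right side is at most $K+12^{1/4}K^2\sum_{l\ge1}2^{-l/4}\le11K^2$. This proves the special case, with constant $121$.

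In general, let $(\xi'_k)$ be an independent copy of $(\xi_k)$. By Jensen's inequality, replacing $\xi_k$ by $\xi_k-\xi_k'$ does not decrease the expected supremum. The new sequence has the same law as $(\varepsilon_k(\xi_k-\xi_k'))$. Condition on the differences, apply the special case, and use $E\|\xi_k-\xi'_k\|^2=2E\|\xi_k\|^2$. ∎

### 5.2 Proof of Theorem 1

If $E\|X\|^p<\infty$, the classical Kolmogorov and Marcinkiewicz–Zygmund laws [18] give $t^\alpha(\bar z(t)-\bar x)\to0$ a.s. Since $v(t)$ is bounded, the convergence in (i) is equivalent to $t^\alpha d(t)\to0$ a.s.

**(ii) implies (i).** Let $L$ be the supremum in (ii). Since $\alpha<1/2$,

$$
\sum_{s>k}\frac{s^\alpha}{s(s-1)}\le2\sum_{s>k}s^{\alpha-2}\le4k^{\alpha-1}.
$$

Together with (5) and dominated convergence, this gives

$$
t^\alpha\|F(t,k)\|_1\le8Lk^{-1/p},\qquad t^\alpha\|C(t,k)\|_1\le10Lk^{-1/p},\qquad \lim_{t\to\infty}t^\alpha C(t,k)=0. \tag{9}
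$$

We truncate as in the classical proof. Put $q(k)=x(k)1_{\{\|x(k)\|>k^{1/p}\}}$ and $b(k)=Eq(k)$, and write

$$
x(k)=\mu+q(k)-b(k)+\xi(k).
$$

Here $\xi(k)$ is the centered version of $x(k)-q(k)$. By (6), $d(t)$ is linear in the input, so we treat the four terms separately.

*The constant term.* Its contribution is $D(t,1)\mu=o(t^{-\alpha})$.

*The large values.* We have $\sum_kP(q(k)\neq0)\le E\|X\|^p$. So a.s. only finitely many $q(k)$ are nonzero, and their contribution is $o(t^{-\alpha})$ by (9).

*The bias.* If $p>1$, then

$$
\sum_kk^{-1/p}\|b(k)\|\le E\Big[\|X\|\sum_{k<\|X\|^p}k^{-1/p}\Big]\le\frac p{p-1}E\|X\|^p.
$$

By (9) and dominated convergence, the contribution is $o(t^{-\alpha})$.

If $p=1$, then $\sum_k\|b(k+1)-b(k)\|\le E\|X\|$. Thus $b$ is a combination of the step sequences $(1_{\{k\ge j\}})_k$ with absolutely summable vector coefficients. The running average of each step sequence is monotone with values in $[0,1]$. The running average $\beta$ of $b$ therefore satisfies $\sum_s\|\Delta\beta(s)\|<\infty$. By dominated convergence, $\sum_{s\le t}D(t,s)\Delta\beta(s)\to0$.

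*The centered term.* Since $p<2$, there is a constant $c_p$ such that

$$
\sum_kk^{-2/p}E\|\xi(k)\|^2\le E\Big[\|X\|^2\sum_{k\ge\max(1,\|X\|^p)}k^{-2/p}\Big]\le c_pE\|X\|^p. \tag{10}
$$

To obtain a system driven by independent noise, we adjoin the running average to the state. Its rescaled transition matrices are

$$
M(t,k)=\Big(\frac tk\Big)^{\alpha}\begin{pmatrix}D(t,k)&-kF(t,k)\\0&(k/t)I\end{pmatrix}.
$$

They are uniformly bounded by (ii), (5) and (9). By (5), we have $F(t,k)=D(t,r)F(r,k)+F(t,r)$ for $k\le r\le t$, and therefore $M(t,r)M(r,k)=M(t,k)$.

The upper block of

$$
M(t,k)\,k^{-1/p}\begin{pmatrix}\xi(k)\\ \xi(k)\end{pmatrix}
$$

is $t^\alpha C(t,k)\xi(k)$. Lemma 2 thus provides a constant $c$ such that, for every $m$,

$$
E\sup_t\Big\|t^\alpha\sum_{m<k\le t}C(t,k)\xi(k)\Big\|^2\le c\sum_{k>m}k^{-2/p}E\|\xi(k)\|^2 .
$$

By (9), the terms with $k\le m$ tend to zero as $t\to\infty$. Hence the right side also bounds

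$$
E\limsup_{t\to\infty}\Big\|t^\alpha\sum_{k\le t}C(t,k)\xi(k)\Big\|^2.
$$

Letting $m\to\infty$ and using (10) shows that this limit superior is zero a.s. This proves (i).

**(i) implies (ii).** The constant laws $X=e_j$ give $t^\alpha D(t,1)\to0$.

Next take $x(k)=\varepsilon_ke_j$ with independent random signs. Reversing the $k$th sign preserves the law of the sequence and changes $d(t)$ by $\pm2C(t,k)e_j$. Both versions of $d(t)$ are $o(t^{-\alpha})$ a.s., so $t^\alpha C(t,k)\to0$ for each $k$. By (7) and (5), $t^\alpha\tau(t,k)\to0$. This completes the case $p=1$.

Let $p>1$. We use a counting function, following Jamison, Orey and Pruitt [19]. Fix $j$ and put

$$
c_k=\sup_{t\ge k}t^\alpha\|C(t,k)e_j\|_1<\infty,\qquad N(w)=\#\{k:c_kw>1\}.
$$

Take $x(k)=\zeta_ke_j$, where the $\zeta_k$ are i.i.d. copies of a symmetric variable $\zeta\in L^p$.

Lévy's inequality [16, Proposition 2.3] states that finitely many independent symmetric random elements $Y_k$ of a normed space satisfy

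$$
P\big(\max_k\|Y_k\|>u\big)\le2P\Big(\Big\|\sum_kY_k\Big\|>u\Big).
$$

Apply it to the arrays $Y_k=\big(1_{\{t\ge k\}}t^\alpha C(t,k)e_j\zeta_k\big)_{t\le H}$ with the norm $\max_t\|\cdot\|_1$, and let $H\to\infty$. This yields

$$
P\big(\sup_kc_k|\zeta_k|>u\big)\le2P\big(\sup_tt^\alpha\|d(t)\|_1>u\big).
$$

By (i), the right side is less than one for large $u$. The second Borel–Cantelli lemma then gives

$$
EN(|\zeta|/u)=\sum_kP(c_k|\zeta|>u)<\infty\quad\text{for some }u>0. \tag{11}
$$

We claim that $N(w)\le Bw^p$ for some $B$ and all $w\ge1$. If not, choose $w_m\ge1$ with $N(w_m)\ge2^m(mw_m)^p$. Let $\zeta$ be symmetric, and let the law of $|\zeta|$ put mass $2^{-m}(mw_m)^{-p}$ at $mw_m$ for each $m\ge1$, and the remaining mass at zero. Then $E|\zeta|^p=1$. For any $u>0$, every $m\ge u$ contributes at least one to $EN(|\zeta|/u)$. This contradicts (11) and proves the claim.

In particular, only finitely many $c_k$ exceed one, and

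$$
\sum_{k\le m}c_k\le\sum_{k:\,c_k>1}c_k+\int_0^1\min(m,B\lambda^{-p})\,d\lambda=O(m^\alpha).
$$

Let $\gamma_k=\sup_{t\ge k}t^\alpha\|C(t,k)\|_1$. Summing over $j$ gives $\sum_{k\le m}\gamma_k\le B'm^\alpha$ for some $B'$ and all $m$.

Suppose $t\ge2s$. Some $k\in(s,2s]$ has $\gamma_k\le B'(2s)^\alpha/s$. By monotonicity of $\tau$, (5) and (7),

$$
t^\alpha\tau(t,s)\le t^\alpha\|D(t,k)\|_1\le\sup_{u\ge1}u^\alpha\|D(u,1)\|_1+3B'(2s)^\alpha=O(s^\alpha).
$$

If $s\le t<2s$, then $(t/s)^\alpha\tau(t,s)\le2^\alpha$. This proves (ii).

**Necessity of the moment.** Suppose that $f(t)=y(t)-cv(t)$ is $o(t^{-\alpha})$ a.s. Then

$$
\Delta z(t+1)=f(t+1)-A(t)f(t)=o(t^{-\alpha}).
$$

Since $x(t+1)=z(t)+(t+1)\Delta z(t+1)$, it follows that $x(t+1)-x(t)=o(t^{1/p})$ a.s. The vectors $x(2k)-x(2k-1)$ are i.i.d., so the second Borel–Cantelli lemma gives $E\|x(2)-x(1)\|^p<\infty$. By Fubini's theorem, $E\|X-u\|^p<\infty$ for some vector $u$. Hence $E\|X\|^p<\infty$. ∎

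### 5.3 Proof of Theorem 2

Let $X$ have covariance $\Sigma$. Then $\operatorname{Cov}(z(s),z(r))=\Sigma/\max(s,r)$. It follows that $\Delta z(2),\dots,\Delta z(t)$ are centered, mutually uncorrelated and uncorrelated with $z(t)$, and that

$$
\operatorname{Cov}(\Delta z(s))=\frac{\Sigma}{s(s-1)}.
$$

*Upper bound.* If $E\|X\|_1^2\le1$, then (5) gives

$$
E\|D(t,s)(X-\mu)\|^2\le E\|D(t,s)X\|^2\le4\tau(t,s)^2.
$$

Separating the term $s=1$ in (6), we obtain

$$
E\|d(t)\|^2\le8\tau(t,1)^2+8\sum_{s=2}^t\frac{\tau(t,s)^2}{s(s-1)}\le16R(t).
$$

*Lower bound.* Let $V(t)$ be the maximum of $E\|d(t)\|^2$ over the $2n$ *test laws* $X=e_j$ and $X=\varepsilon e_j$, where $\varepsilon$ is a random sign. The constant laws give $\|D(t,1)\|_F^2\le nV(t)$.

For the other laws, rewrite (6) as the orthogonal sum

$$
d(t)=D(t,1)z(t)+\sum_{s=2}^t\big(D(t,s)-D(t,1)\big)\Delta z(s).
$$

Summing over $j$ gives $\sum_{s=2}^t\|D(t,s)-D(t,1)\|_F^2/s^2\le nV(t)$. Combining the two estimates and using $\sum_{s\ge2}s^{-2}<1$, we get

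$$
\sum_{s=1}^t\frac{\|D(t,s)\|_F^2}{s^2}\le5nV(t).
$$

Since $\tau(t,s)^2\le n\|D(t,s)\|_F^2$, we conclude that $R(t)\le5n^2V(t)$. This proves (3).

*Part 1.* The upper bound extends to every square integrable law by scaling, and the lower bound uses only finitely many fixed laws. So it suffices to show that $tR(t)\to0$ is equivalent to (E).

Monotonicity in $s$ gives $tR(t)\ge(1-\theta)\tau(t,\lceil\theta t\rceil)^2$, which proves one direction. For the other, write

$$
tR(t)=\int_0^1\left(\frac{t\,\tau(t,\lceil\theta t\rceil)}{\lceil\theta t\rceil}\right)^2d\theta .
$$

Under (E), the integrand tends to zero on $(0,1)$ and is uniformly bounded by (4). Hence $tR(t)\to0$.

For doubly stochastic weights, $y(t)-\bar x\mathbf 1=(\bar z(t)-\bar x)\mathbf 1+d(t)$ and $\mathbf 1^\top d(t)=0$. Therefore

$$
\sum_iE(y_i(t)-\bar x)^2=n\sigma^2/t+E\|d(t)\|^2 .
$$

If every agent has $tE(y_i(t)-\bar x)^2\to\sigma^2$, this forces $tE\|d(t)\|^2\to0$. The converse follows from the triangle inequality in $L^2$.

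*Part 2.* Under (U), we have $\tau(t,s)\le c\lambda^{t-s}$. Also $E\|\Delta z(s)\|_1\le2E\|X\|_1/s$ and $t/s\le1+t-s$. By (5) and (6),

$$
tE\|d(t)\|\le4c\,E\|X\|_1\sum_{m\ge0}(1+m)\lambda^m.
$$

In particular, $t\,d(t)$ is bounded in probability.

Conversely, suppose that $t\,d(t)$ is bounded in probability for each test law. For the constant laws, $d(t)$ is deterministic. For the others, (6), (8) and the Paley–Zygmund inequality give

$$
P\big(\|d(t)\|^2\ge\tfrac12E\|d(t)\|^2\big)\ge\tfrac1{12}.
$$

Hence $t^2V(t)$ is bounded, and so $t^2R(t)\le B$ for some $B$ and all $t$. Take $t=s+r$ and keep the last $r+1$ terms of $R(t)$. This gives $(r+1)\tau(s+r,s)^2\le B$ for all $s$ and $r$. Any integer $r\ge4B$ yields (U). ∎

### 5.4 Proof of Theorem 3

The record of each agent is nondecreasing in time. At every $T_k$, some agent has $v_j(T_k)\ge1$ and creates a record with stamp $T_k$. Every record with stamp $s$ has a value $w=y_j(s)/v_j(s)$ with $v_j(s)\ge1$. Therefore

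$$
|w-\bar x|\le\|y(s)-\bar xv(s)\|,\qquad |w-\bar z(s)|\le\|d(s)\|. \tag{12}
$$

*Part 1.* Fix $k$. Some interval starting at $T_k$ is complete, and after it all stored records have stamps at least $T_k$. From the next scheduled time on, (12) gives

$$
|g_i(t)-\bar x|\le\sup_{s\ge T_k}\|y(s)-\bar xv(s)\|.
$$

By Theorem 1 with $p=1$, the right side tends to zero a.s. as $k\to\infty$.

*Part 2.* Let $\rho^*$ be the largest record in the network at time $T_k$. Its stamp is $T_k$. No records are created strictly between $T_k$ and $T_{k+1}$. By completeness, every agent therefore has $\tilde\rho_i=\rho^*$ in the step that ends at $T_{k+1}$. All agents output the value of $\rho^*$ throughout $[T_{k+1},T_{k+2})$.

*Part 3.* For large $k$ and $T_{k+1}\le t<T_{k+2}$, Part 2 shows that (12) holds with $w=g_i(t)$ and $s=T_k$. Moreover, $T_k/t\to1$. The almost sure rate follows from the first inequality in (12), together with (4) and Theorem 1.

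For square integrable data, the second inequality in (12) and Theorem 2(1) give $E(g_i(t)-\bar z(T_k))^2=o(1/T_k)$. Since $E(\bar z(T_k)-\bar x)^2=\sigma^2/T_k$, the triangle inequality in $L^2$ completes the proof. ∎

### 5.5 Proof of Corollary 1

We use the following estimate of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [2]. Consider a finite block of doubly stochastic matrices with positive diagonals, whose positive entries are at least $\eta$ and whose union graph is strongly connected. Whatever the length of the block, its product $P$ satisfies

$$
\|Pu\|^2\le\Big(1-\frac{\eta}{2n^2}\Big)\|u\|^2\qquad\text{whenever }\mathbf 1^\top u=0.
$$

If $[s,t)$ contains $m$ of the blocks $[t_k,t_{k+1})$, it follows that

$$
\tau(t,s)\le\sqrt n\,\Big(1-\frac\eta{2n^2}\Big)^{m/2}. \tag{13}
$$

On the other hand, if $t_k\le t<t_{k+1}$, the union graph over $[t_k,t)$ is disconnected. Two columns of $\Phi(t,t_k)$ then have disjoint supports, so

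$$
\tau(t,t_k)=1\qquad\text{for }t_k\le t<t_{k+1}. \tag{14}
$$

By (13) and (14), weak ergodicity is equivalent to finiteness of all $t_k$, and (U) is equivalent to boundedness of the gaps.

If $t_{k+1}/t_k\to1$, the number of blocks in $[\lceil\theta t\rceil,t)$ tends to infinity, so (13) gives (E). If the $t_k$ are finite and the ratio does not tend to one, there is $\theta<1$ with $\theta(t_{k+1}-1)\ge t_k$ for infinitely many $k$. Taking $t=t_{k+1}-1$ in (14) shows that (E) fails. By (14), it also fails if some $t_k$ is infinite.

Finally, $\max_{i,j}|y_i(t)-y_j(t)|$ and $\|d(t)\|$ agree up to factors depending only on $n$. The three statements now follow from Theorems 1 and 2. ∎

### 5.6 Proof of Corollaries 2 and 3

Under Assumption 1, if $[s,t)$ is complete, every entry of $\Phi(t,s)$ is at least $\eta^{t-s}$. Hence

$$
\tau(t,s)\le1-\eta^{t-s}. \tag{15}
$$

For Corollary 2, we verify the hypotheses of Theorem 3(1). In case 1, the denominators lie in $(0,n]$, so taking $u=e_j-e_k$ gives weak ergodicity. Taking $u=e_j$ shows that all entries of $\Phi(t,s)$ are positive for large $t$, so every $s$ starts a complete interval. In case 2, weak ergodicity follows from (15) and submultiplicativity. There are infinitely many disjoint complete intervals, so the recurrent graph is strongly connected.

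For Corollary 3, every interval of length $nr$ contains $n-1$ full connectivity windows. During each window, the set of agents reached from a given agent grows, unless it already contains everyone. Thus every interval of length at least $nr$ is complete, and (15) gives (U) and hence (E).

If $t\ge(nr)^2$ and $T_{k+1}\le t<T_{k+2}$, then $k+1\ge nr$. So $T_{k+1}-T_k=2k+1\ge nr$, and Parts 2 and 3 of Theorem 3 apply. ∎

## 6 Conclusion

For weights that do not depend on the data, the sufficient conditions of [1] can be replaced by necessary and sufficient ones. The strong law for recursion (1) needs only weak ergodicity and a first moment. With doubly stochastic weights, centralized asymptotic accuracy requires mixing over every fixed fraction of the elapsed time. Uniform mixing is needed only for $O(1/t)$ disagreement. The read-out rule avoids division by small weights on directed graphs and, under the hypotheses of Corollary 3, gives exact agreement after a finite time.

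All messages here are real numbers. Quantized communication, and weights that depend on the observations, remain outside the scope of these results.
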